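\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Determining the Capacity of Sigmoid Contrastive Learning\\ through the Modality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Models such as SigLIP embed images and captions on a sphere and use one threshold to tell matched pairs from mismatched ones. Bangachev, Bresler, Noman and Polyanskiy asked for the largest number $N(d,m,b)$ of pairs that can be separated in dimension $d$ with margin $m$ at threshold $b$. Their upper and lower bounds differ by a factor exponential in $d$. We show that this problem is, up to one dimension, the classical problem of spherical codes: $A(d-1,s)\le N(d,m,b)\le A(d,s)$, where $A$ is the maximal size of a code with inner products at most $s=(1+b-3m)/(1+b+m)$. The two growth exponents are therefore equal. In each fixed dimension $d\ge3$ we find the order of $N$ for all $m$ and $b$, and for $b\le0$ we prove that $N\sim A(d-1,s)$ as $s\to1$. We also show that $b\le 0$ is the regime reached by gradient flow in the parallel-modality model, because a learned temperature keeps the learned bias bounded above. This last result builds on an idea of Yaras, Chen, Wang and Qu: a gap between the modalities acts on the loss as a change of temperature.
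\end{abstract}

\noindent\textbf{Keywords:} Sigmoid Contrastive Loss, Embedding Capacity, Spherical Codes, Modality Gap

\tableofcontents

\section{Introduction}

Contrastive pretraining maps images and text to unit vectors in a common space, where related inputs are recognized by their inner product \citep{radford2021}. SigLIP \citep{zhai2023} treats every image--text combination as a binary classification problem, with a learnable temperature and a learnable bias. \citet{bangachev2025} identified the embeddings on which this loss can be driven to zero. They are the \emph{constellations}, in which matched pairs have inner product at least $b+m$ and mismatched pairs have inner product at most $b-m$. The margin $m$ measures the robustness of retrieval, and the threshold $b$ is called the relative bias.

The choice of embedding dimension then rests on a packing question, which is Problem~1 of \citet{bangachev2025}: \emph{what is the largest number $N(d,m,b)$ of pairs in a constellation in $\R^d$?} The constraints involve only inner products across modalities. Images and texts may be arranged differently, so it is conceivable that a constellation holds exponentially more items than any construction from a single spherical code.

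\paragraph{Prior arts \& limitations.} Put $s=(1+b-3m)/(1+b+m)$. For $0<s<1$, \citet{bangachev2025} proved
\begin{equation}\label{eq:prior}
-\tfrac12\log(1-s^2)-o(1)\;\le\;\frac{\log N(d,m,b)}{d}\;\le\;-\tfrac12\log(1-s)+o(1)
\qquad(d\to\infty).
\end{equation}
The lower bound places copies of a spherical code in parallel planes, extending a construction of \citet{lee2024}. The two sides do not match even in order: for small $s$ they behave like $s^2/2$ and $s/2$. The same work reports, as an empirical finding, that training with the usual parameterization ends at zero relative bias. Further literature is discussed in Appendix~\ref{app:related}.

\paragraph{Understanding capacity through the modality gap.} \citet{yaras2024} studied why the gap between image and text embeddings of CLIP closes so slowly. They put the modalities in parallel planes at heights $\pm\gamma$ and observed that the gap then just multiplies the inverse temperature by $1-\gamma^2$. This yields a relation between gap and temperature along gradient flow that does not involve the encoders. The first step below resembles their observation, and the second applies their idea.
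\begin{itemize}[leftmargin=*]
\item \textbf{Removing the gap pair by pair.} In an arbitrary constellation, each pair has its own gap, with its own size and direction. Symmetrizing the constraints gives an inequality, which is tight for parallel planes. This lets us shrink or remove all the gaps at once.
\item \textbf{Coupling the gap to the bias.} Under the sigmoid loss, a gap shifts the threshold as well as the temperature. The quantity that is conserved for CLIP now changes at a rate set by the bias alone, and this restricts how far the bias can move.
\end{itemize}

\paragraph{Summary of our contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Capacity in high dimension.} We prove $A(d-1,s)\le N(d,m,b)\le A(d,s)$ for all parameters (Theorem~\ref{thm:sandwich}). The exponent of constellations is thus the exponent of spherical codes.
\item \textbf{Capacity in fixed dimension.} We determine how much of the remaining dimension can be used. For $b\le0$ the lower bound is asymptotically exact, constant included (Theorem~\ref{thm:sharp}). For general $b$ we find $N$ up to a factor that depends only on $d$ (Theorem~\ref{thm:order}).
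\item \textbf{Capacity reached by training.} In the parallel model with an arbitrary encoder trajectory, we prove that the bias stays bounded above, and we give a mild condition under which the relative bias tends to zero (Theorem~\ref{thm:bias}). With at least $d+2$ pairs, this costs at least a third of the best margin (Corollary~\ref{cor:price}).
\end{itemize}

\section{Problem Setup}\label{sec:setup}

Throughout, $d\ge3$. The image and text embeddings of $n\ge2$ training pairs are unit vectors $h_i,w_i\in\Sp^{d-1}\subset\R^d$.

\paragraph{Sigmoid loss and constellations.} Let $y_{ii}=1$ and $y_{ij}=-1$ for $i\ne j$. With inverse temperature $\beta=e^\nu$ and bias $B$, the loss is
\begin{equation}\label{eq:loss}
L=\sum_{i,j=1}^n\log\bigl(1+e^{-\mu_{ij}}\bigr),\qquad \mu_{ij}=y_{ij}\bigl(\beta\ip{h_i}{w_j}-B\bigr).
\end{equation}
The relative bias is $B/\beta$. The pairs form an \emph{$(m,b)$-constellation} if
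\begin{equation}\label{eq:const}
\ip{h_i}{w_i}\ge a:=b+m\quad\text{for all }i,\qquad
\ip{h_i}{w_j}\le c:=b-m\quad\text{for all }i\neq j.
\end{equation}
The \emph{capacity} $N(d,m,b)$ is the largest $n$ for which one exists. We always assume $-1\le c<a\le1$. This excludes only trivial cases: for $m=0$ a pair can be repeated indefinitely, and for $a>1$ or $c<-1$ there is at most one pair.

\paragraph{Spherical codes.} Let $A(d,s)$ be the largest number of unit vectors in $\R^d$ with pairwise inner products at most $s$. By \citet{rankin1955}, $A(d,0)=2d$, and $A(d,s)=\min\{d+1,\lfloor1-1/s\rfloor\}$ for $s<0$.

Let $\delta_k$ be the optimal center density of sphere packings in $\R^k$, and let $\omega_k$ be the area of $\Sp^k$. We use two standard asymptotics \citep{borodachov2007}. The largest number of points at mutual distance at least $2\varepsilon$ in a convex body $E\subset\R^k$ is $(1+o(1))\,\delta_k\vol(E)\,\varepsilon^{-k}$ as $\varepsilon\to0$. On the sphere,
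\begin{equation}\label{eq:codeasym}
A(k+1,s)=(1+o(1))\,\delta_k\,\omega_k\Bigl(\frac{2}{1-s}\Bigr)^{k/2}\qquad(s\to1).
\end{equation}

\paragraph{Parallel embeddings.} In the model of \citet{yaras2024}, unit vectors $\bar h_i,\bar w_i\in\R^{d-1}$ and a gap parameter $\gamma\in[0,1)$ determine
\begin{equation}\label{eq:parallel}
h_i=(r\bar h_i,\gamma),\qquad w_i=(r\bar w_i,-\gamma),\qquad r=\sqrt{1-\gamma^2}.
\end{equation}
Writing $Z_{ij}=\ip{\bar h_i}{\bar w_j}$, we have $\ip{h_i}{w_j}=r^2Z_{ij}-\gamma^2$. The gap therefore replaces $\beta$ by $\beta(1-\gamma^2)$ and $B$ by $B+\beta\gamma^2$. We assume \eqref{eq:parallel} only in Section~\ref{sec:training}.

\paragraph{Gap coordinates.} To the parameters $(m,b)$ we attach the gap $\gamma$ and the cosine $s$ for which the map $Z\mapsto r^2Z-\gamma^2$ sends $1$ to $a$ and $s$ to $c$:
\begin{equation}\label{eq:coords}
\gamma^2=\frac{1-a}{2},\qquad r^2=\frac{1+a}{2},\qquad
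s=\frac{c+\gamma^2}{r^2}=\frac{1+b-3m}{1+b+m}\in[-1,1).
\end{equation}
Conversely,
\begin{equation}\label{eq:inverse}
1+b=\frac{r^2(3+s)}{2},\qquad m=\frac{r^2(1-s)}{2}=(1+b)\,\frac{1-s}{3+s}.
\end{equation}

\section{Determining the Capacity}\label{sec:capacity}

\subsection{Removing the Gap Leaves a Spherical Code}

Any pair with $h_i\ne-w_i$ splits into a shared direction $x_i$ and a gap vector $g_i\perp x_i$:
\begin{equation}\label{eq:split}
h_i=r_ix_i+g_i,\qquad w_i=r_ix_i-g_i,\qquad
x_i=\frac{h_i+w_i}{\|h_i+w_i\|},\qquad g_i=\frac{h_i-w_i}{2}.
\end{equation}
Here $\gamma_i=\|g_i\|$ and $r_i=\sqrt{1-\gamma_i^2}$. The next lemma says that the gaps can be traded away without changing $s$.

\begin{lemma}\label{lem:gap}
Let $(h_i,w_i)_{i=1}^n$ be an $(m,b)$-constellation in $\R^d$.
\begin{enumerate}[label=(\alph*)]
\item The shared directions satisfy $\ip{x_i}{x_j}\le s$ for all $i\ne j$.
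\item If $b\le0$, then there is an $(m',0)$-constellation of $n$ pairs in $\R^d$ with the same cosine $s$, that is, with $m'=(1-s)/(3+s)$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:gap} contains the proof. Part (a) is a converse to the known parallel construction, and the two together give our first theorem.

\begin{theorem}\label{thm:sandwich}
For all $d$, $m$ and $b$,
\begin{equation}\label{eq:sandwich}
A(d-1,s)\;\le\;N(d,m,b)\;\le\;A(d,s).
\end{equation}
In particular, $\frac1d\log N(d,m,b)$ and $\frac1d\log A(d,s)$ have the same upper limit and the same lower limit as $d\to\infty$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $b+m=1$, then $N=A(d,s)$.
\item If $s<-1/d$, then $N=\lfloor1-1/s\rfloor$.
\item If $s=0$ and $b+m<1$, then $N=2d-2$.
\item For each $d$ and $s$ there is $\eta>0$ such that $N=A(d-1,s)$ whenever $(m,b)$ has cosine $s$ and $b<-1+\eta$.
\end{enumerate}
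\end{theorem}

The proof is in Appendix~\ref{app:sandwich}.

\paragraph{Remarks.}
\begin{itemize}[leftmargin=*]
\item \textbf{Comparison with the previous bounds.} Every bound for spherical codes now applies to constellations. For $0<s<1$, the bound of \citet{kl1978} gives
\[
\frac{\log N}{d}\le(1+\xi)\log(1+\xi)-\xi\log\xi+o(1),\qquad
\xi=\frac{1-\sqrt{1-s^2}}{2\sqrt{1-s^2}}.
\]
For small $s$, this replaces the exponent $s/2$ in \eqref{eq:prior} by $(1+o(1))\frac{s^2}{2}\log\frac1s$. At $m=1/7$ and $b=0$ we have $s=1/2$, so $N$ lies between two consecutive kissing numbers. There the upper bound drops from $2^{(0.5+o(1))d}$ to $2^{(0.401\ldots+o(1))d}$.
\item \textbf{Sharpness.} By (i) and (iv), both sides of \eqref{eq:sandwich} are attained for every $d$ and $s$. These are therefore the best possible bounds in terms of $d$ and $s$. By (i), a closed formula for $N$ would include one for $A(d,s)$, which is not known.
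\end{itemize}

\subsection{A Nonpositive Bias Costs Exactly One Dimension}

For fixed $d$, the ratio of the two sides of \eqref{eq:sandwich} is unbounded as $s\to1$. When $b\le0$, the lower side is the right one.

\begin{theorem}\label{thm:sharp}
Fix $d\ge3$. As $s\to1$, uniformly over all $(m,b)$ with $b\le0$,
\[
N(d,m,b)=(1+o(1))\,A(d-1,s)=(1+o(1))\,\delta_{d-2}\,\omega_{d-2}\Bigl(\frac{1+b}{2m}\Bigr)^{(d-2)/2}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:sharp}. In outline, Lemma~\ref{lem:gap}(b) reduces the problem to $b=0$. As $m\to0$, the images then concentrate on the boundary of a convex cone, and the texts on the boundary of its polar. Removing the gap locally bounds their density by a curvature term. The Blaschke--Santal\'o inequality shows that the integral of this term is largest for a circular cone, which is the parallel configuration.

A positive bias leaves room for several parallel layers, so part of the lost dimension is recovered. We write $\asymp_d$ for equality up to positive factors depending only on $d$.

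\begin{theorem}\label{thm:order}
For all $d\ge3$, $m$ and $b$,
\[
N(d,m,b)\;\asymp_d\;\Bigl(\frac{1+b+m}{m}\Bigr)^{(d-2)/2}\frac{1}{\sqrt{1-b+m}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:order}.

\paragraph{Remarks.}
\begin{itemize}[leftmargin=*]
\item \textbf{Explicit constants.} Theorem~\ref{thm:sharp} is explicit whenever the packing problem in $\R^{d-2}$ is solved. For example, for fixed $-1<b\le0$ and $m\to0$,
\[
N(3,m,b)\sim\pi\sqrt{\frac{1+b}{2m}},\qquad N(4,m,b)\sim\frac{\pi(1+b)}{\sqrt3\,m}.
\]
\item \textbf{Interpretation.} For any fixed $|b|<1$, capacity grows like $m^{-(d-2)/2}$. The rate $m^{-(d-1)/2}$ of perfectly aligned embeddings is available only when $1-b=O(m)$. Theorem~\ref{thm:order} also shows that the conclusion of Theorem~\ref{thm:sharp} fails for $b$ close to $1$.
\end{itemize}

\section{Explaining the Bias Selected by Training}\label{sec:training}

We now ask which relative bias training selects. Consider the loss \eqref{eq:loss} in the model \eqref{eq:parallel}, and a solution on $[0,\infty)$ of
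\begin{equation}\label{eq:flow}
\dot\nu=-\frac{\partial L}{\partial\nu},\qquad
\dot B=-\frac{\partial L}{\partial B},\qquad
\dot\gamma=-\frac{\partial L}{\partial\gamma},
\end{equation}
with $\gamma(0)>0$ and $\gamma(t)<1$. The base similarities $Z_{ij}(t)$ may follow any continuous trajectory, so the encoders and their optimizer are unrestricted.

\begin{lemma}\label{lem:coupling}
Along \eqref{eq:flow} we have $\gamma(t)>0$. The functions
\[
I=\nu+\tfrac12\log\gamma-\tfrac14\gamma^2,\qquad \Phi=\nu+\tfrac12B^2
\]
satisfy
\begin{equation}\label{eq:coupling}
\dot I=\beta\dot B,\qquad \dot\Phi=\sum_{i,j}\frac{\mu_{ij}}{1+e^{\mu_{ij}}}.
\end{equation}
\end{lemma}

The function $I$ is the quantity that is conserved for CLIP by Lemma~3.1 of \citet{yaras2024}. Here, raising the bias by one unit raises $I$ by about $\beta$, although $I$ can never exceed $\log\beta$. This suggests that the bias cannot keep pace with the inverse temperature. The next theorem confirms it without assuming that $B$ or $\beta$ is monotone.

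\begin{theorem}\label{thm:bias}
Suppose that $L(t)\to0$, and let $z(t)=\max_{i\ne j}Z_{ij}(t)$.
\begin{enumerate}[label=(\alph*)]
\item The bias $B$ is bounded above and $\beta\to\infty$. Hence $\limsup_{t\to\infty}B/\beta\le0$.
\item If $z(t)\ge0$ for all large $t$, then $B$ is bounded, so the relative bias is $O(1/\beta)$. In this case $\gamma(t)^2>z(t)/(1+z(t))$ for all large $t$.
\end{enumerate}
If the encoders are frozen, or also follow the gradient flow of $L$, then the hypothesis $L(t)\to0$ holds as soon as $L<\log2$ at some time.
\end{theorem}

Together with Section~\ref{sec:capacity}, this limits the margin $m(t)=\min_{i,j}\mu_{ij}(t)/\beta(t)$ around the learned threshold.

\begin{corollary}\label{cor:price}
Let $n\ge d+2$ and $s_n=\min\{s:A(d,s)\ge n\}$. The largest margin of a constellation of $n$ pairs in $\R^d$ is $m^\star=(1-s_n)/2$. Every solution of \eqref{eq:flow} with $L(t)\to0$ satisfies
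\[
\limsup_{t\to\infty}m(t)\le\frac{1-s_n}{3+s_n}\le\frac23\,m^\star .
\]
\end{corollary}

The three statements are proved in Appendix~\ref{app:bias}.

\paragraph{Remarks.}
\begin{itemize}[leftmargin=*]
\item \textbf{The sigmoid loss opens the gap.} Take frozen, aligned base embeddings $\bar h_i=\bar w_i$ at $n>2(d-1)$ distinct points, and start with $L<\log2$. Then $z>0$, so $\gamma^2$ eventually stays above $z/(1+z)$, however small $\gamma(0)>0$ is. Under the CLIP loss, the gap decreases on the same embeddings \citep{yaras2024}.
\item \textbf{Discussion of the assumptions.} The condition $z\ge0$ says that the base encoders do not already make every mismatched pair obtuse. It holds for aligned base embeddings whenever $n\ge d+1$. Theorem~\ref{thm:bias} concerns gradient flow in the parallel model, and it does not cover the Adam runs of \citet{bangachev2025}.
\end{itemize}

\section{Conclusion}

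Removing the modality gap pair by pair reduces the capacity problem for sigmoid contrastive learning to the problem of spherical codes, up to one dimension. In fixed dimension we obtained the order of the capacity for all parameters, and its leading term for nonpositive relative bias. Reading the gap as a change of temperature shows that gradient flow in the parallel model ends in this regime. Two finer questions remain: the leading constant for $0<b<1$, and the exact position of $N$ within \eqref{eq:sandwich} for general finite parameters.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Sigmoid Loss and Embedding Dimension}
\citet{lee2024} analyzed the sigmoid loss with at most $d$ pairs, using two parallel copies of a simplex. \citet{bangachev2025} introduced constellations, replaced the simplex by a spherical code, and proved \eqref{eq:prior}. The lower bound in \eqref{eq:sandwich} comes from this construction and is not new. Both works also use inequalities averaged over pairs, whereas Lemma~\ref{lem:gap} constrains every two pairs separately. \citet{weller2025} and \citet{bangachev2026} study dimension and margin for more general relevance patterns. \citet{jiang2024} and \citet{alcala2026} relate spherical codes to the softmax loss, which has no common threshold.

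\paragraph{Modality Gap}
The gap was documented by \citet{liang2022}, and its parallel structure by \citet{zhang2023}. The coupling between gap and temperature, including the function $I$, is due to \citet{yaras2024}, who consider neither the sigmoid loss nor capacity. \citet{bangachev2025} prove a linear separation property of the modalities when $|b|<m$. Theorem~\ref{thm:bias}(b) gives conditions under which training enters that region.

\paragraph{Convex Geometry}
Passing from two monotonically related vectors to their sum goes back to \citet{minty1962}. Integrals of the square root of Gauss curvature govern Hausdorff approximation of a fixed smooth convex body \citep{gruber1993}. In our setting the body varies with $m$ and need not be smooth. Step~4 of Appendix~\ref{app:sharp} uses the centering of \citet{gao2003} and the classical derivation of affine isoperimetric inequalities from the Blaschke--Santal\'o inequality. Closely related spherical inequalities appear in \citet{besau2024}.

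\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Since $1-2\gamma_i^2=\ip{h_i}{w_i}\ge a$, we have $\gamma_i\le\gamma$ and $r_i\ge r>0$.

(a) For $i\ne j$, the mixed terms in \eqref{eq:split} cancel when we symmetrize:
\begin{equation}\label{eq:sym}
r_ir_j\ip{x_i}{x_j}-\ip{g_i}{g_j}=\tfrac12\bigl(\ip{h_i}{w_j}+\ip{h_j}{w_i}\bigr)\le c=r^2s-\gamma^2 .
\end{equation}
As $\ip{g_i}{g_j}\le\gamma_i\gamma_j$, it suffices to show that
\[
\gamma_i\gamma_j-s\,r_ir_j\le\gamma^2-sr^2 .
\]
For $s\ge0$ this holds term by term. For $-1\le s<0$, Cauchy--Schwarz bounds the left side by the geometric mean of $\gamma_i^2+|s|r_i^2$ and $\gamma_j^2+|s|r_j^2$. Each of these is at most $|s|+(1-|s|)\gamma^2=\gamma^2-sr^2$.

(b) Here $c<0$. Put $v_i=g_i/r_i$, $\kappa_i=\|v_i\|$ and $\kappa=\gamma/r$, so that $\kappa_i\le\kappa$. For $\lambda\in[0,1]$, shrink the gaps by setting
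\[
h_i'=\frac{x_i+\lambda v_i}{\sqrt{1+\lambda^2\kappa_i^2}},\qquad
w_i'=\frac{x_i-\lambda v_i}{\sqrt{1+\lambda^2\kappa_i^2}} .
\]
Let $a',c',m',b'$ be the parameters with cosine $s$ and $r'^2=1/(1+\lambda^2\kappa^2)$. We claim that the new pairs form an $(m',b')$-constellation. The matched pairs satisfy
\[
\ip{h_i'}{w_i'}=\frac{2}{1+\lambda^2\kappa_i^2}-1\ge a'.
\]

Fix $i\ne j$. Put $p=\kappa_i\kappa_j\in[0,\kappa^2]$ and $W(\lambda)=\sqrt{(1+\lambda^2\kappa_i^2)(1+\lambda^2\kappa_j^2)}$, and define
\[
F(\lambda)=\ip{x_i+\lambda v_i}{x_j-\lambda v_j}+\lambda^2p .
\]
We must show that $F(\lambda)\le c'W(\lambda)+\lambda^2p$. The polynomial $F$ is convex, because its coefficient of $\lambda^2$ is $p-\ip{v_i}{v_j}\ge0$. The constraints on $\ip{h_i}{w_j}$ and $\ip{h_j}{w_i}$ say that $F(\pm1)\le cW(1)+p$. Hence $F(\lambda)\le cW(1)+p$.

Write $W(\lambda)=1+\lambda^2p+E(\lambda)$, where
\[
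E(\lambda)=\frac{\lambda^2(\kappa_i-\kappa_j)^2}{W(\lambda)+1+\lambda^2p}\ge0 .
\]
Dividing numerator and denominator by $\lambda^2$ shows that $E$ is nondecreasing on $[0,1]$. Also $c'\ge c$, since $1+c=r^2(1+s)$ and $r'\ge r$. Using $c<0$, we get
\[
cE(1)\le cE(\lambda)\le c'E(\lambda).
\]
Next,
\[
c+(1+c)p\le c'+(1+c')\lambda^2p .
\]
Indeed, both sides are affine in $p$, the inequality holds at $p=0$, and both sides equal $s$ at $p=\kappa^2$. Adding the last two displays gives $cW(1)+p\le c'W(\lambda)+\lambda^2p$, which proves the claim.

By \eqref{eq:inverse}, $b'$ moves continuously from $b\le0$ to $(1+s)/2\ge0$ as $\lambda$ goes from $1$ to $0$. Choose $\lambda$ so that $b'=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sandwich}}\label{app:sandwich}

\begin{proof}
The upper bound is Lemma~\ref{lem:gap}(a). For the lower bound, take $\bar h_i=\bar w_i$ in \eqref{eq:parallel} to be a code of size $A(d-1,s)$, with $\gamma$ as in \eqref{eq:coords}. Then $\ip{h_i}{w_i}=a$ and $\ip{h_i}{w_j}\le r^2s-\gamma^2=c$. The statement about limits follows because $(d-1)/d\to1$.

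(i) If $a=1$, then $h_i=w_i$ and $c=s$.

(ii) If $s<-1/d$, then $\lfloor1-1/s\rfloor\le d$, and Rankin's formula gives this value on both sides of \eqref{eq:sandwich}.

(iii) The lower bound is $2d-2$. Suppose there are $n=2d-1\ge d+2$ pairs. The Gram matrix of the $x_i$ is positive semidefinite, has nonpositive off-diagonal entries, and has a kernel of dimension at least $2$. If the graph of its negative entries were connected, its smallest eigenvalue would be simple by the Perron--Frobenius theorem. So that graph is disconnected, and its complement, which joins orthogonal $x_i$ and $x_j$, is connected.

Along an edge of the complement, \eqref{eq:sym} gives $\ip{g_i}{g_j}\ge\gamma^2$. This forces $g_i=g_j$, of norm $\gamma>0$. Hence all the $x_i$ are orthogonal to one nonzero vector, and $n\le A(d-1,0)=2d-2$, a contradiction.

(iv) Suppose not. By \eqref{eq:inverse}, there are then constellations with $n=A(d-1,s)+1\ge3$ pairs, fixed cosine $s$, and $r\to0$. For $i\ne j$ we have $\|h_i+w_j\|^2\le2(1+c)\le4r^2$. Passing through a third index gives $\|h_i-h_1\|\le4r$, and then $\|w_i+h_1\|\le6r$, for all $i$. Along a subsequence, all $g_i$ therefore converge to one unit vector, and each $x_i$ converges to a unit vector orthogonal to it. By Lemma~\ref{lem:gap}(a), the limits form a code of size $n$ with cosine at most $s$ in $\R^{d-1}$. This is a contradiction.
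\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Put $k=d-2\ge1$, and let $\cH^k$ denote Hausdorff measure. Besides Rademacher's theorem and the area formula, we use the following facts.
\begin{itemize}[leftmargin=*]
\item Let $C$ be a closed convex cone, with polar $C^\circ=\{w:\ip{w}{h}\le0\text{ for all }h\in C\}$ and metric projection $P_C$. Every $x$ is uniquely a sum of two orthogonal vectors in $C$ and $C^\circ$, namely $P_Cx+P_{C^\circ}x$ \citep{moreau1962}. The map $2P_C-\mathrm{Id}$ is $1$-Lipschitz, and $\|P_Cx\|^2$ has gradient $2P_Cx$.
\item A convex body $K\subset\R^{k+1}$ has a unique outer normal at $\cH^k$-almost every boundary point. If its centroid is $0$, then its polar body satisfies the Blaschke--Santal\'o inequality $\vol(K)\vol(K^\circ)\le(\omega_k/(k+1))^2$ \citep{schneider2014}.
\end{itemize}

\begin{proof}
By Theorem~\ref{thm:sandwich} and Lemma~\ref{lem:gap}(b), it suffices to prove the upper bound for $b=0$. In that case $2/(1-s)=(1+m)/(2m)$. In view of \eqref{eq:codeasym}, we must show that
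\begin{equation}\label{eq:goal}
\limsup_{m\to0}\;m^{k/2}N(d,m,0)\le2^{-k/2}\,\delta_k\,\omega_k .
\end{equation}
The second formula in the theorem then follows from \eqref{eq:codeasym} and \eqref{eq:inverse}.

\medskip\noindent\emph{Step 1: a local packing.}
Fix orthogonal unit vectors $h,w$. Let $\Pi$ be the orthogonal projection onto $T=\{h,w\}^\perp$, which has dimension $k$, and let $G$ be a symmetric positive definite operator on $T$. On the open set
\[
U=\{(h',w')\in\Sp^{d-1}\times\Sp^{d-1}:\ip{h'}{h}>0,\ \ip{w'}{w}>0\},
\]
define
\[
p=\frac{\Pi h'}{\ip{h'}{h}},\qquad q=\frac{\Pi w'}{\ip{w'}{w}},\qquad
\zeta(h',w')=\tfrac12\bigl(Gp+G^{-1}q\bigr).
\]
Consider the pairs of an $(m,0)$-constellation that lie in $U$. We can write $h_i=\alpha_i(h+t_iw+p_i)$ and $w_j=\alpha_j'(w+t_j'h+q_j)$, with $\alpha_i,\alpha_j'\in(0,1]$. The number
\[
t_i+t_j'+\ip{p_i}{q_j}=\frac{\ip{h_i}{w_j}}{\alpha_i\alpha_j'}
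\]
is at least $m$ for $i=j$ and at most $-m$ for $i\neq j$. Hence $\ip{p_i-p_j}{q_i-q_j}\ge4m$ for $i\ne j$. Since $\|(v+v')/2\|^2\ge\ip{v}{v'}$ for all vectors $v,v'$, we obtain
\begin{equation}\label{eq:local}
\|\zeta(h_i,w_i)-\zeta(h_j,w_j)\|\ge2\sqrt m .
\end{equation}

\medskip\noindent\emph{Step 2: the limit measure.}
Take $m_l\to0$ realizing the upper limit in \eqref{eq:goal}. Let $\sigma_l$ be $m_l^{k/2}$ times the counting measure of a largest $(m_l,0)$-constellation, viewed on $\Sp^{d-1}\times\Sp^{d-1}$.

If $\ip{h}{w}\ne0$, then a small neighborhood of $(h,w)$ contains at most one pair, by the sign conditions in \eqref{eq:const}. If $\ip{h}{w}=0$, then a small neighborhood has bounded $\sigma_l$-mass, by \eqref{eq:local}. By compactness the total masses are bounded. Along a subsequence, $\sigma_l$ converges weakly to a measure $\sigma$ supported on orthogonal pairs. The mass of $\sigma$ is the left side of \eqref{eq:goal}, and we may assume it is positive. By \eqref{eq:local} and the portmanteau theorem,
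\begin{equation}\label{eq:mass}
\sigma\bigl(\zeta^{-1}(\operatorname{int}E)\bigr)\le\delta_k\vol(E)
\end{equation}
for every map $\zeta$ from Step 1 and every convex body $E\subset T$.

Any two points $(h,w)$ and $(h',w')$ of $\operatorname{supp}\sigma$ satisfy $\ip{h}{w'}\le0$. For equal points this is orthogonality, and distinct points are limits of pairs with distinct indices. Let $C$ be the closed convex cone generated by the first components of points of $\operatorname{supp}\sigma$. Then all second components lie in $C^\circ$.

\medskip\noindent\emph{Step 3: the density of $\sigma$.}
Let $\Sigma=\{x\in\Sp^{d-1}:\|P_Cx\|^2=1/2\}$. For $x\in\Sigma$, put
\[
h(x)=\sqrt2\,P_Cx,\qquad w(x)=\sqrt2\,P_{C^\circ}x,\qquad u(x)=2P_Cx-x ,
\]
so that $h=(x+u)/\sqrt2$ and $w=(x-u)/\sqrt2$. By Moreau's decomposition, $x\mapsto(h(x),w(x))$ is a bi-Lipschitz bijection from $\Sigma$ onto the set of orthogonal unit pairs in $C\times C^\circ$. This set contains $\operatorname{supp}\sigma$, so we regard $\sigma$ as a measure on $\Sigma$.

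On $\Sigma$, the spherical gradient of the $C^{1,1}$ function $\|P_Cx\|^2$ is the unit vector $u$. Thus $\Sigma$ is a compact $C^{1,1}$ hypersurface of the sphere, with unit normal $u$ and tangent space $T=\{h,w\}^\perp$. At almost every $x\in\Sigma$, the map $u$ is differentiable. Its derivative there is the shape operator, a symmetric map $S:T\to T$, and $\|S\|\le1$ because $u$ is $1$-Lipschitz. The derivatives of $h$ and $w$ are the commuting positive semidefinite operators
\[
S_+=\frac{\mathrm{Id}+S}{\sqrt2},\qquad S_-=\frac{\mathrm{Id}-S}{\sqrt2}.
\]

Apply \eqref{eq:mass} at the base point $(h(x),w(x))$, and let $\Sigma_{x,\varepsilon}$ be the set of points of $\Sigma$ within distance $\varepsilon$ of $x$. With $G=\mathrm{Id}$, the map $\zeta$ sends $\Sigma_{x,\varepsilon}$ into a ball of radius $O(\varepsilon)$, uniformly in $x$. So $\sigma(\Sigma_{x,\varepsilon})=O(\varepsilon^k)$, and $\sigma$ is absolutely continuous with respect to $\cH^k$ on $\Sigma$.

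At a point of differentiability, and for any fixed $G$, the image of $\Sigma_{x,\varepsilon}$ lies within $o(\varepsilon)$ of the image of the $\varepsilon$-ball of $T$ under $\Lambda=\frac12(GS_++G^{-1}S_-)$. The density of $\sigma$ at $x$ is therefore at most $\delta_k|\det\Lambda|$. Take $G$ diagonal in an eigenbasis of $S$, and use $\inf_{g>0}(g\lambda_++\lambda_-/g)/2=\sqrt{\lambda_+\lambda_-}$ for $\lambda_\pm\ge0$. Lebesgue differentiation gives
\begin{equation}\label{eq:omega}
\sigma(\Sigma)\le\delta_k\,\Omega,\qquad \Omega:=\int_\Sigma\sqrt{\det S_+\det S_-}\;d\cH^k .
\end{equation}

\medskip\noindent\emph{Step 4: $\Omega\le2^{-k/2}\omega_k$.}
Suppose first that $C\subset v^\perp$ for a unit vector $v$. Differentiating $\ip{h}{v}=0$ gives $S_+\Pi v=0$. Thus $\det S_+=0$ unless $\Pi v=0$, that is, unless $w=\pm v$. On the set where $w=\pm v$, the derivative $S_-$ of the Lipschitz map $w$ vanishes almost everywhere. Hence $\Omega=0$. The same argument applies if $C^\circ$ lies in a hyperplane.

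Now suppose that both cones have nonempty interior. The function $\varphi(y)=\int_Ce^{-\ip{y}{v}}\,dv$ is smooth on $\operatorname{int}(-C^\circ)$. The integral diverges at boundary points, so by Fatou's lemma $\varphi$ tends to infinity there. It therefore has a minimizer $e$ among the unit vectors of $\operatorname{int}(-C^\circ)$, and $\nabla\varphi(e)$ is parallel to $e$. This says that the convex body
\[
K=\{p\in e^\perp:e+p\in C\}
\]
has centroid $0$. Its polar in $e^\perp$ is $K^\circ=\{q\in e^\perp:q-e\in C^\circ\}$.

Since $e$ is interior to both $C$ and $-C^\circ$, the functions $\alpha=\ip{h}{e}$ and $\alpha'=-\ip{w}{e}$ are positive on $\Sigma$. Since $h$ and $w$ are orthonormal, $\alpha^2+\alpha'^2\le1$, and so $\alpha\alpha'\le1/2$.

The Lipschitz map $p=h/\alpha-e$ sends $\Sigma$ onto $\partial K$. The preimages of a point correspond to its outer unit normals, so almost every point has exactly one preimage. For an orthonormal basis $\xi_1,\dots,\xi_k$ of $T$,
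\[
\bigl|\det(e,p,dp\,\xi_1,\dots,dp\,\xi_k)\bigr|
=\alpha^{-k-1}\bigl|\det(e,h,S_+\xi_1,\dots,S_+\xi_k)\bigr|
=\alpha^{-k-1}\alpha'\det S_+ .
\]
The left side is the Jacobian of $p$ times the distance from $0$ to the tangent plane of $\partial K$. That distance integrates over $\partial K$ to $(k+1)\vol(K)$. The area formula, applied to $K$ and in the same way to $K^\circ$, gives
\[
(k+1)\vol(K)=\int_\Sigma\frac{\alpha'\det S_+}{\alpha^{k+1}}\,d\cH^k,\qquad
(k+1)\vol(K^\circ)=\int_\Sigma\frac{\alpha\det S_-}{\alpha'^{\,k+1}}\,d\cH^k .
\]
By the Cauchy--Schwarz and Blaschke--Santal\'o inequalities,
\[
2^{k/2}\,\Omega\le\int_\Sigma\frac{\sqrt{\det S_+\det S_-}}{(\alpha\alpha')^{k/2}}\,d\cH^k
\le(k+1)\sqrt{\vol(K)\vol(K^\circ)}\le\omega_k .
\]
Together with \eqref{eq:omega}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

\begin{proof}
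Let $k=d-2$. All implied constants depend only on $d$. Since $1-s=4m/(1+a)$, the claim is
\[
N\asymp(1-s)^{-k/2}(1-c)^{-1/2}.
\]
Comparing areas of caps gives $A(k+1,s)\asymp(1-s)^{-k/2}$ for all $s\in[-1,1)$.

If $b\le0$, then $1-c\in[1,2]$. The claim then follows from Theorem~\ref{thm:sharp} for $s$ near $1$, and from Theorem~\ref{thm:sandwich} for the remaining $s$. So assume $b>0$, in which case $1-s\asymp m$.

\medskip\noindent\emph{Upper bound.}
Put $R=\sqrt{2(1-c)}\le2$ and $\varepsilon=1/100$. Then $\|h_i-w_i\|^2\le R^2-4m$, and $\|h_i-w_j\|\ge R$ for $i\ne j$. Partition the sphere into the Voronoi cells of a maximal $(\varepsilon R/2)$-separated set. There are $O(R^{-k-1})$ cells, each has diameter at most $\varepsilon R$, and each is within distance $R$ of $O(1)$ others. Grouping the pairs by the cells of $h_i$ and $w_i$ thus gives $O(R^{-k-1})$ nonempty groups.

Take a group with at least two members, and fix a member $(h,w)$. The orthogonal vectors $h-w$ and $h+w$ have norms at least $(1-\varepsilon)R$ and $\sqrt2$, so both norms are at least $R/2$. Let $\Pi$ be the projection onto $\{h,w\}^\perp$.

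For $i\neq j$ in the group, put $f=h_i-h_j$ and $f'=w_i-w_j$. The vector $f$ is orthogonal to $(h_i+h_j)/2$. Since $\ip{f}{w_i}>0>\ip{f}{w_j}$, it is also orthogonal to a point of the segment $[w_i,w_j]$. These two points lie within $\varepsilon R$ of $h$ and $w$ respectively. Hence $|\ip{f}{h\pm w}|\le2\varepsilon R\|f\|$, which gives $\|f-\Pi f\|\le6\varepsilon\|f\|$. The same bound holds for $f'$.

By \eqref{eq:const}, $\ip{f}{f'}\ge4m$. Therefore $\|f\|+\|f'\|\le\sqrt2\,\|f+f'\|$ and $\|f+f'\|\ge4\sqrt m$, so
\[
\|\Pi(f+f')\|\ge(1-9\varepsilon)\|f+f'\|\ge2\sqrt m .
\]
The points $\Pi(h_i+w_i)$ of the group are thus $2\sqrt m$-separated in a $k$-dimensional ball of radius $R\ge2\sqrt m$. So each group has $O((R/\sqrt m)^k)$ members, and $N=O(m^{-k/2}/R)$.

\medskip\noindent\emph{Lower bound.}
Let $\rho=\arccos c\asymp\sqrt{1-c}$ and $\psi=\arccos a<\rho$. If $\rho\ge1/2$, use $N\ge A(d-1,s)$. Otherwise, choose on the order of $\rho^{-k-1}$ centers $e\in\Sp^{d-1}$ at mutual angles at least $4\rho$. We have $2m\le1-\cos\rho\le\sin^2\rho$. For each center, choose on the order of $(\rho^2/m)^{k/2}$ unit vectors $v\in e^\perp$ with $1-\ip{v}{v'}\ge2m/\sin^2\rho$ for $v\ne v'$. Put
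\[
h_{e,v}=(\cos\rho)\,e+(\sin\rho)\,v,\qquad w_{e,v}=\cos(\rho+\psi)\,e+\sin(\rho+\psi)\,v .
\]
Then
\[
\ip{h_{e,v}}{w_{e,v'}}=a-\sin\rho\,\sin(\rho+\psi)\,(1-\ip{v}{v'}),
\]
which equals $a$ for $v=v'$ and is at most $a-2m=c$ otherwise. An image and a text with different centers make an angle of at least $4\rho-\rho-2\rho=\rho$, so their inner product is also at most $c$. This constellation has on the order of $m^{-k/2}/\rho$ pairs.
\end{proof}

\subsection{Proofs for Section~\ref{sec:training}}\label{app:bias}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Put $q_{ij}=1/(1+e^{\mu_{ij}})$. Then \eqref{eq:flow} reads
\[
\dot\nu=\beta\sum_{i,j}q_{ij}y_{ij}\ip{h_i}{w_j},\qquad
\dot B=-\sum_{i,j}q_{ij}y_{ij},\qquad
\dot\gamma=-2\beta\gamma\sum_{i,j}q_{ij}y_{ij}(1+Z_{ij}).
\]
Since $\dot\gamma$ is $\gamma$ times a continuous function of $t$, the gap stays positive. From $1+\ip{h_i}{w_j}=(1-\gamma^2)(1+Z_{ij})$ we get
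\[
\frac{1-\gamma^2}{2\gamma}\,\dot\gamma=\beta\dot B-\dot\nu ,
\]
which is $\dot I=\beta\dot B$. Finally, $\dot\Phi=\dot\nu+B\dot B=\sum_{i,j}q_{ij}\mu_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Since $L\to0$, we have $\mu_{\min}:=\min_{i,j}\mu_{ij}\to\infty$. A matched pair gives $\beta-B\ge\mu_{\min}$, and a mismatched pair gives $\beta+B\ge\mu_{\min}$. Hence $\beta\to\infty$ and $\Phi\to\infty$, and there is $t_0$ such that
\[
\dot\Phi>0,\qquad \beta\ge|B|+2,\qquad |B|\le\sqrt{2\Phi}\qquad\text{for all }t\ge t_0 .
\]
Let $Q(x)=\int_x^\infty e^{-\xi^2/2}\,d\xi$. On $[0,\infty)$, the function $Q(x)-e^{-x^2/2}/(1+x)$ has derivative $-xe^{-x^2/2}/(1+x)^2\le0$ and tends to $0$, so it is nonnegative. Therefore, for $t\ge t_0$,
\begin{equation}\label{eq:mills}
e^{\Phi}Q(\pm B)\ge\beta e^{B^2/2}Q(|B|)\ge\frac{\beta}{1+|B|}\ge1+\frac{1}{1+\sqrt{2\Phi}} .
\end{equation}
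The first identity in \eqref{eq:coupling} can be written as $\frac{d}{dt}Q(\pm B)=\mp e^{-\Phi}\dot I$. We also have $\Phi-I=\frac12B^2-\frac12\log\gamma+\frac14\gamma^2>0$.

\medskip
(a) Define $M=Q(B)-e^{-\Phi}(1+\Phi-I)$. Differentiation gives
\[
\dot M=e^{-\Phi}(\Phi-I)\,\dot\Phi,\qquad
\frac{d}{dt}\bigl(e^\Phi M\bigr)=\bigl(e^\Phi Q(B)-1\bigr)\dot\Phi .
\]
By the first formula, $M$ is nondecreasing after $t_0$. By \eqref{eq:mills}, the second derivative displayed is at least $\dot\Phi/(1+\sqrt{2\Phi})$, whose integral diverges. So $M(t_1)>0$ for some $t_1\ge t_0$. For $t\ge t_1$ we get $Q(B(t))\ge M(t)\ge M(t_1)>0$, which bounds $B$ from above.

\medskip
(b) Increase $t_0$ so that $z(t)\ge0$ for $t\ge t_0$. Some mismatched pair then has inner product at least $-\gamma^2$, so $\beta\gamma^2+B\ge\mu_{\min}$. Increasing $t_0$ again, we may assume $\mu_{\min}\ge1$. Whenever $B\le0$, it follows that $\gamma^2\ge1/\beta$, and hence
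\[
I\ge\tfrac34\nu-\tfrac14\ge\tfrac34\log2-\tfrac14>0 .
\]
Define $M_-=Q(-B)-e^{-\Phi}I$. Then
\[
\dot M_-=e^{-\Phi}I\,\dot\Phi,\qquad
\frac{d}{dt}\bigl(e^\Phi M_-\bigr)=e^\Phi Q(-B)\,\dot\Phi\ge\dot\Phi ,
\]
so $M_-(t_2)>0$ for some $t_2\ge t_0$.

Let $t\ge t_2$ be a time with $B(t)<0$, and let $t_3\in[t_2,t]$ be the smallest time such that $B\le0$ on $[t_3,t]$. On this interval $I>0$, so $Q(-B(t))\ge M_-(t)\ge M_-(t_3)$. Either $t_3=t_2$, or $B(t_3)=0$. In the latter case,
\[
M_-(t_3)\ge Q(0)-\Phi(t_3)e^{-\Phi(t_3)}\ge\sqrt{\pi/2}-1/e>0 .
\]
Thus $Q(-B(t))$ is bounded away from $0$, and $B$ is bounded below.

For large $t$ we have $\mu_{\min}>B$, so every mismatched inner product is negative. This gives $(1-\gamma^2)z-\gamma^2<0$, which is the stated bound on $\gamma$.

\medskip
For the last assertion, suppose that the encoders are frozen or follow the gradient flow, and that $L<\log2$ at some time. Then $\dot L\le-(\dot\nu^2+\dot B^2+\dot\gamma^2)$, so from that time on $\mu_{\min}\ge\mu_0$ for some $\mu_0>0$. The functions $\dot\nu$ and $\dot B$ are square integrable. By Cauchy--Schwarz, $\nu$ and $B$ are $o(\sqrt t)$, and so $\Phi=o(t)$.

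If $L$ had a positive limit, then $\mu_{\min}$ would also be bounded above. By \eqref{eq:coupling}, $\dot\Phi$ would then be bounded below by a positive constant, contradicting $\Phi=o(t)$. Hence $L\to0$.
\end{proof}

With frozen encoders, a solution started at $L<\log2$ does exist for all time with $\gamma<1$. Its velocity is square integrable, so it is bounded on finite intervals, and $\beta(1-\gamma^2)\ge(\mu_{11}+\mu_{12})/2\ge\mu_0$.

\begin{proof}[Proof of Corollary~\ref{cor:price}]
By Theorem~\ref{thm:sandwich}, a constellation of $n$ pairs has $s\ge s_n$. By \eqref{eq:inverse}, its margin is $r^2(1-s)/2\le(1-s_n)/2$. Equality holds for an optimal code with $h_i=w_i$.

For large $t$, the embeddings form an $(m(t),b(t))$-constellation with $b(t)=B/\beta$. So \eqref{eq:inverse} gives
\[
m(t)\le(1+b(t))\,\frac{1-s_n}{3+s_n},
\]
and $\limsup b(t)\le0$ by Theorem~\ref{thm:bias}(a). Finally, Rankin's formula gives $s_n\ge0$ for $n\ge d+2$, so $2/(3+s_n)\le2/3$.
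\end{proof}

\end{document}
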